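# A short proof of the correspondence between tableau cuts and lift-and-project cuts for two-term disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kis proved that if a basic solution of the LP relaxation violates both terms of a two-term disjunction, then the disjunctive cut from its tableau comes from a basic feasible solution of the cut generating linear program. We prove this by one comparison of coefficients. The solutions whose multipliers use only the nonbasic constraints and the disjunction form a simplex, and the tableau cut is its only nontrivial vertex. The same simplex gives Kis's optimality test and his converse theorem. The converse requires that the associated basic solution violate the disjunction, and we determine the cut in the remaining case.

**Keywords** Disjunctive programming, Lift-and-project cuts, Intersection cuts.

## 1 Introduction

A disjunctive program with two-term disjunctions has the form

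$$
\min\{cx \mid Ax\ge b,\ x\ge 0,\ \ d^{k,1}x\ge d^{k,1}_0 \ \vee\ d^{k,2}x\ge d^{k,2}_0 \ \ (k\in\Gamma)\}.
$$

Its LP relaxation has the feasible set $P=\{x \mid Ax\ge b,\ x\ge0\}$. Cuts are derived from one disjunction at a time, so we fix $k$ and omit it from the notation.

There are two classical ways to derive a cut. One applies a formula to a simplex tableau of the relaxation (Balas [2], [3]). The other solves a *cut generating linear program* (CGLP) and yields a *lift-and-project cut* (Balas, Ceria and Cornuéjols [4]). For the disjunction $x_i\le0\vee x_i\ge1$, Balas and Perregaard [6] showed that the two constructions give the same cuts. Bonami [8] derived this equivalence from a different separation LP. Dash, Günlük and Raack [9] gave a short proof of the related theorem of Andersen, Cornuéjols and Li [1] on split cuts. These arguments use the fact that the two hyperplanes are parallel.

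Kis [11] treated arbitrary two-term disjunctions. He proved that every tableau cut comes from a basic feasible solution of CGLP, gave a converse under a nonsingularity condition, and showed that lift-and-project cuts can be strictly stronger. Balas and Kis [5] extended the correspondence to several terms, and Balas and Serra [7] studied how to recognize the solutions to which it applies. Families of cuts are compared as in [11].

**Definition 1** *An inequality* dominates *another on $P$ if every point of $P$ that satisfies the first also satisfies the second. A family $S$ dominates a family $R$ if each member of $R$ is dominated by a convex combination of members of $S$. The dominance is* strict *if $R$ does not also dominate $S$.*

**Main results.** We give a short proof of Theorem 1 of [11], for every basis, feasible or not, whose basic solution violates both terms. The proof in [11] writes down a candidate solution and verifies the equations through formulas for an inverse matrix. To show that the candidate is basic, it partitions the nonbasic variables, eliminates down to a $2\times2$ system, and identifies the determinant with a normalizing constant. The converse is referred to a separate argument in [6].

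We instead solve the equations once, on the whole face of CGLP that belongs to the basis, and find that this face is a simplex (Lemma 1). Feasibility, basicness and the identity of the two cuts are read off together. No inverse, determinant or partition is needed.

The lemma also gives the converse, Theorem 2 of [11]. As printed, that theorem does not require the associated basic solution to violate the disjunction. This requirement is not automatic (Example 2), so our version covers both possible cases. We also prove the dominance statement and the optimality test of [11].

The multipliers that come out of the lemma are those of [11], which generalize those of [6]. Using the nonbasic variables as coordinates is the idea behind intersection cuts [2], and Kazachkov and Balas [10] use basis cones to recover multipliers from a given cut. The closest use of our face that we know is Corollary 4 of [7], where its points are decomposed into basic solutions. What we add is its explicit description as a simplex, and the proofs that follow from it. We rely on the account of [5] given in [7], so our step-by-step comparison of proofs is with [11] only.

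**The structure of the paper.** Section 2 defines the two kinds of cuts. Section 3 proves the correspondence and Section 4 the optimality test. The proofs use only textbook facts about linear programming.

**Notation and terminology.** Let $A\in\mathbb R^{m\times n}$, and write the $m+n$ inequalities defining $P$ as $\tilde Ax\ge\tilde b$. We work with the affine functions

$$
s_i(x)=\tilde A_ix-\tilde b_i\quad(i=1,\dots,m+n),\qquad f_t(x)=d^tx-d^t_0\quad(t=1,2).
$$

Thus the $s_i$ are the surplus and structural variables of the relaxation, and the disjunction reads $f_1\ge0\vee f_2\ge0$. Two inequalities $g\ge0$ and $h\ge0$ are *equivalent* if the affine function $g$ is a positive multiple of $h$. The vector of ones is $\mathbf 1$.

Let $B$ index $m$ of the variables $s_i$, and let $N$ index the other $n$. The set $B$ is a *basis* when every choice of $s_N$ extends uniquely to a solution of the equations of the relaxation. This says that $x\mapsto s_N(x)$ is a bijection of $\mathbb R^n$, that is, that $\tilde A_N$ is nonsingular. The *basic solution* $x^B$ is the point where $s_N=0$. It need not lie in $P$.

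## 2 Preliminaries

### 2.1 Disjunctive cuts from a tableau

Fix a basis $B$. The tableau rows of the two terms express them in the coordinates $s_N$:

$$
f_t=\bar d^{\,t}_0-\bar d^{\,t}s_N,\qquad \bar d^{\,t}_0=f_t(x^B)\qquad(t=1,2).
$$

Put

$$
\rho_1=-\bar d^{\,2}_0,\quad \rho_2=-\bar d^{\,1}_0,\quad \pi^1=\bar d^{\,2}_0\,\bar d^{\,1},\quad \pi^2=\bar d^{\,1}_0\,\bar d^{\,2},\quad \pi_0=\bar d^{\,1}_0\,\bar d^{\,2}_0 .
$$

Multiplying row $t$ by $\rho_t$ gives the two rows the same constant term:

$$
\rho_tf_t=\pi^ts_N-\pi_0\qquad(t=1,2). \tag{1}
$$

If $x^B$ violates both terms, then $\rho_1,\rho_2,\pi_0>0$. In this case the *tableau cut* of $B$, which is formula (16) of [11], is

$$
\pi s_N\ge\pi_0,\qquad\text{where }\ \pi_j=\max\{\pi^1_j,\pi^2_j\}\quad(j\in N). \tag{2}
$$

### 2.2 Lift-and-project cuts

Given a point $\hat x$ to be separated, CGLP is the following program in the variables $w=(\alpha,\beta,u,v,u_0,v_0)$:

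$$
\begin{aligned}
\min\ \ &\alpha\hat x-\beta\\
\text{s.t. }\ &\alpha=u\tilde A+u_0d^1=v\tilde A+v_0d^2,\\
&\beta=u\tilde b+u_0d^1_0=v\tilde b+v_0d^2_0,\\
&u\mathbf 1+v\mathbf 1+u_0+v_0=1,\\
&u,v,u_0,v_0\ge0 .
\end{aligned}
$$

The lift-and-project cut of a feasible solution is $\alpha x\ge\beta$. The feasible set is a polytope that does not depend on $\hat x$, and its vertices are the basic feasible solutions.

There are $2n+3$ equations, the last of which is the *normalization*. The first $2n+2$ say precisely that

$$
\alpha x-\beta=us+u_0f_1=vs+v_0f_2\qquad\text{identically in }x. \tag{3}
$$

For each $i$, setting $u_i=v_i=1/2$ and all other multipliers to zero gives a feasible solution $w^i$. We call it *trivial*, because $\alpha x-\beta=s_i/2$ only restates a constraint of $P$.

## 3 Correspondence between tableau cuts and lift-and-project cuts

For a basis $B$, let $F_B$ be the set of feasible solutions of CGLP with $u_B=v_B=0$. It is a face of the feasible polytope.

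**Lemma 1** *If $x^B$ violates both terms, then $F_B$ is a simplex. Its vertices are the trivial solutions $w^j$, $j\in N$, and one more solution $w^B$, whose cut is equivalent to (2).*

**Proof** We first find all solutions of (3) with $u_B=v_B=0$, ignoring signs and normalization. Write $u_0=\lambda\rho_1$ and $v_0=\lambda'\rho_2$. By (1), identity (3) becomes

$$
\alpha x-\beta=(u_N+\lambda\pi^1)s_N-\lambda\pi_0=(v_N+\lambda'\pi^2)s_N-\lambda'\pi_0 .
$$

Since $s_N$ ranges over all of $\mathbb R^n$ and $\pi_0\ne0$, the second equality holds if and only if $\lambda'=\lambda$ and $u_N+\lambda\pi^1=v_N+\lambda\pi^2$. Write this common vector as $\lambda\pi+\mu$. The solutions are then in linear bijection with the pairs $(\lambda,\mu)\in\mathbb R\times\mathbb R^N$, through

$$
\begin{gathered}
u_N=\lambda(\pi-\pi^1)+\mu,\qquad v_N=\lambda(\pi-\pi^2)+\mu,\qquad (u_0,v_0)=\lambda(\rho_1,\rho_2),\\
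\alpha x-\beta=\lambda(\pi s_N-\pi_0)+\mu s_N .
\end{gathered}\tag{4}
$$

We have $u_0,v_0\ge0$ exactly when $\lambda\ge0$, and in that case $\min\{u_j,v_j\}=\mu_j$ by the definition of $\pi_j$. Hence $F_B$ corresponds to the simplex

$$
\lambda\ge0,\qquad\mu\ge0,\qquad\theta\lambda+2\mu\mathbf 1=1, \tag{5}
$$

where $\theta=\rho_1+\rho_2+\sum_{j\in N}|\pi^1_j-\pi^2_j|>0$. Its vertices $(0,e_j/2)$ give the solutions $w^j$. Its remaining vertex $(1/\theta,0)$ gives a solution with $\theta(\alpha x-\beta)=\pi s_N-\pi_0$. □

**Theorem 1** (Kis [11, Theorem 1]) *Let $B$ be a basis, feasible or not, whose basic solution violates both terms of the disjunction. Then CGLP has a basic feasible solution whose lift-and-project cut is equivalent to the tableau cut of $B$.*

**Proof** Take $w^B$. A vertex of a face of a polytope is a vertex of the polytope. □

This completes the proof of the main theorem. The pivoting procedure of [11] also uses explicit CGLP bases for $w^B$, and these can be read from (4).

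**Proposition 1** *Let $x^B$ violate both terms, and partition $N$ into $M_1$ and $M_2$ so that $\pi^1_j\le\pi^2_j$ on $M_1$ and $\pi^1_j\ge\pi^2_j$ on $M_2$. Then $\alpha,\beta,u_0,v_0,u_{M_1},v_{M_2}$ form a basis of CGLP with basic solution $w^B$.*

**Proof** In (4) we have $v_j=\mu_j$ on $M_1$ and $u_j=\mu_j$ on $M_2$. Setting all unlisted variables to zero therefore forces $\mu=0$, and the normalization gives $\lambda=1/\theta$. So the $2n+3$ equations have exactly one solution in the $2n+3$ listed variables, namely $w^B$. □

We turn to the converse. The hypotheses below are those of [11, Theorem 2].

**Theorem 2** *Let $\hat x\in P$, and let $w$ be a basic feasible solution of CGLP with negative objective value and basic variables $\alpha,\beta,u_0,v_0,u_{M_1},v_{M_2}$, where $|M_1|+|M_2|=n$. Suppose that the rows of $\tilde A_{M_1}$ and $\tilde A_{M_2}$ together form a nonsingular matrix. Then the complement $B$ of $N=M_1\cup M_2$ is a basis, and one of the following holds.*

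*(a) The point $x^B$ violates both terms, and the cut of $w$ is equivalent to the tableau cut (2).*

*(b) The point $x^B$ satisfies both terms strictly, and the cut of $w$ is equivalent to*

$$
\sum_{j\in N}\min\{\pi^1_j,\pi^2_j\}\,s_j\le\pi_0. \tag{6}
$$

**Proof** The sets $M_1,M_2$ are disjoint and $\tilde A_N$ is nonsingular. Hence $B$ is a basis and $w$ is a vertex of $F_B$. Moreover $u_0,v_0>0$, since otherwise (3) would make the objective value equal to $us(\hat x)\ge0$ or $vs(\hat x)\ge0$. In particular, $w$ is not trivial. If $x^B$ violates both terms, Lemma 1 gives $w=w^B$, which is (a).

In general, evaluate the second equality of (3) at $x^B$. This is a nontrivial linear combination of the equations of CGLP, and on the basic variables it reads

$$
u_0f_1(x^B)=v_0f_2(x^B).
$$

The basis matrix of $w$ is nonsingular, so $f_1(x^B)$ and $f_2(x^B)$ are not both zero. As $u_0,v_0>0$, they are both negative or both positive.

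In the positive case, replace $\rho_t,\pi^t,\pi_0$ by their negatives. Then (1) holds with $\rho_1,\rho_2>0$ and $\pi_0\ne0$, which is all that the proof of Lemma 1 uses. The cut of the only nontrivial vertex of $F_B$ is therefore equivalent to $\sum_j\max\{-\pi^1_j,-\pi^2_j\}s_j\ge-\pi_0$, which is (6). □

Case (a) is the conclusion of [11, Theorem 2] for all bases at which the tableau cut is defined. Case (b) cannot occur for a split disjunction, because no point satisfies both terms.

The next example, due to Kis, shows that the nonsingularity hypothesis can fail at an optimal solution.

**Example 1** ([11, Example 1]) Let $f_1=1-x_1-10x_2$ and $f_2=x_1-10x_2-1$. Let $P$ be the part of the square $[0,2]^2$ where $f_1\le0$ and $f_2\le0$, and let $\hat x=(0,2)$. The identity

$$
1-10x_2=x_1+f_1=(2-x_1)+f_2,
$$

divided by 4, is a feasible solution of CGLP with cut $x_2\le1/10$ and value $-19/4$. Comparing coefficients shows that it is the only feasible solution using just these four multipliers, so it is basic. It uses the parallel rows $x_1\ge0$ and $x_1\le2$.

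To see that it is optimal, write $\hat x=y+r$ with $y=(-19/4,\,21/20)$ and $r=(19/4,\,19/20)$. By (3), every feasible solution has value $us(y)+u_0f_1(y)+v\tilde Ar+v_0d^2r$. Each multiplier has coefficient at least $-19/4$ in this expression, and the multipliers sum to 1.

A basic solution that violates both terms lies on neither of the lines $f_t=0$. It is thus a corner of the square, and only $(0,2)$ and $(2,2)$ qualify. Their tableau cuts are

$$
19x_1-210x_2\ge-21,\qquad-19x_1-210x_2\ge-59 .
$$

The point $(1,1/6)\in P$ satisfies both of them and violates $x_2\le1/10$.

**Corollary 1** ([11, Corollary 1]) *For a fixed two-term disjunction, the lift-and-project cuts dominate the tableau cuts on $P$. There are instances where the dominance is strict and an optimal solution of CGLP fails the nonsingularity hypothesis of Theorem 2.*

**Proof** The first claim follows from Theorem 1. In Example 1, the point $(1,1/6)$ satisfies every convex combination of tableau cuts, so none of these dominates $x_2\le1/10$. □

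Finally, case (b) of Theorem 2 does occur.

**Example 2** Let $P=\{x\in\mathbb R^2_+\mid x_1+x_2\le3\}$, $f_1=2-2x_1-x_2$ and $f_2=2-x_1-2x_2$. The vertex $\hat x=(3,0)$ violates both terms. The identity

$$
2-x_1-x_2=x_1+f_1=x_2+f_2,
$$

divided by 4, is a feasible solution of value $-1/4$. It is the only solution of the equations that uses just these four multipliers, so it satisfies all hypotheses of Theorem 2, with $s_N=(x_1,x_2)$.

Here $x^B=0$, $\pi^1=(4,2)$, $\pi^2=(2,4)$ and $\pi_0=4$. Inequality (6) is the correct cut $x_1+x_2\le2$. Formula (2) would give $x_1+x_2\ge1$, which removes the feasible point $0$. Hence [11, Theorem 2] must be read with the proviso that $x^B$ violates the disjunction. Cuts from basic solutions outside the excluded region are studied in a broader setting by Towle and Luedtke [12].

## 4 A sufficient condition for optimality

The procedure of [11] computes the reduced costs $rc_{u_i}$ and $rc_{v_i}$ only for $i\in B$. The trivial vertices of $F_B$ show why this is enough.

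**Theorem 3** ([11, Theorem 3]) *Let $\hat x\in P$, let $x^B$ violate both terms, and suppose that $w^B$ has objective value $\sigma<0$. If $rc_{u_i}\ge0$ and $rc_{v_i}\ge0$ for all $i\in B$ in one of the CGLP bases of Proposition 1, then $w^B$ is optimal.*

**Proof** By the definition of reduced costs, every feasible solution has value $\sigma+\sum_i(rc_{u_i}u_i+rc_{v_i}v_i)$. For $j\in N$, the solution $w^j$ has value $s_j(\hat x)/2$. Hence

$$
rc_{u_j}+rc_{v_j}=s_j(\hat x)-2\sigma>0 .
$$

One of $u_j,v_j$ is basic and has reduced cost zero, so the other has positive reduced cost. All reduced costs are therefore nonnegative. □

## 5 Final remarks

The proof of Lemma 1 does not depend on the number of terms. Consider a disjunction of $q$ inequalities $f_t\ge0$, all violated at $x^B$, with multipliers $(u^t,u^t_0)$ for term $t$ and all multipliers summing to 1. Choose $\rho_t>0$ so that $\rho_tf_t=\pi^ts_N-1$, and let $\pi$ be the componentwise maximum of the $\pi^t$.

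The same comparison of coefficients gives $u^t_N=\lambda(\pi-\pi^t)+\mu$ and $u^t_0=\lambda\rho_t$. The face is again the simplex (5), with $q$ in place of 2 and $\theta=\sum_t\big(\rho_t+(\pi-\pi^t)\mathbf 1\big)$. Its only nontrivial vertex gives the cut $\pi s_N\ge1$. So Theorem 1 holds, with the same proof, for multi-term disjunctions with one inequality per term.
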